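# Nested minimization by Nesterov flows: the damping thresholds 2, 4/3, 8/7, …

Claude

*Autonomous unpublished manuscript*

## Abstract

In Goyal's planar valley, the solution of $X''+\frac rtX'+\nabla F(X)=0$ from rest at $(2,1)$ slides along the minimizers to infinity exactly when $r\le2$. We show that 2 is the first of infinitely many thresholds $r_k=2^k/(2^k-1)$. Suppose that a smooth $F$ is minimized on a flat, uniformly nondegenerate floor of codimension one, that its curvature across this floor is in turn minimized on such a floor, and so on to depth $k$. Start near the innermost floor, outside a set of density zero. For $r>r_k$ the flow converges. After $F$, it minimizes the first $\lfloor\log_2\frac r{r-1}\rfloor$ of the successive curvatures, while the remaining coordinates move only to second order. For $1<r<r_k$, provided the last curvature confines the motion to the domain, the motion along the innermost floor has a Nesterov flow as its scaling limit. Each floor halves the conjugate exponent of the damping. We give explicit convex objectives on $\mathbb R^{k+1}$ with Lipschitz gradients for which, among $r>1$, these trajectories escape exactly when $r\le r_k$. The same thresholds hold for heavy-ball iterates with momentum $n/(n+r)$ and a fixed step below an explicit bound.

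## Contents

1. Introduction
2. Statements
3. Nested valleys
4. Perturbed trajectories
5. One step of renormalization
6. The last step
7. The discrete iteration
8. Related work and novelty
9. Open questions
10. Research process and AI disclosure

## 1 Introduction

We consider the Nesterov flow of Su, Boyd and Candès [2],

$$X''(t)+\frac rtX'(t)+\nabla F(X(t))=0,\qquad t>0,\qquad X'(0)=0. \tag{1.1}$$

Goyal [1] studies it for the convex valley

$$f(x,y)=h\big(\sqrt{x^2+y^2}\big)-x,\qquad h(s)=\begin{cases}(s^2+1)/2,&0\le s\le1,\\ s,&s\ge1,\end{cases} \tag{1.2}$$

whose minimizers form the ray $\{x\ge1,\ y=0\}$. The trajectory from $(2,1)$ escapes precisely for $r\le2$.

The curvature of $f$ across the ray is $1/x$. One can therefore read the escape as an attempt to solve a second problem, the minimization of this curvature, which happens to have no solution. This suggests a question. *If the second problem has a whole floor of solutions, does the flow go on to a third? How many nested problems does a given damping solve?*

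For nondegenerate floors of codimension one, $r>1$, and most starting points near the innermost floor, we answer this in three parts.

1. *A staircase of limits* (Theorem 2.1). In a sufficiently deep valley, the flow solves exactly $\lfloor\log_2\frac r{r-1}\rfloor$ problems after the original one. This number jumps at $r=2,\frac43,\frac87,\frac{16}{15},\dots$.
2. *Renormalization* (Theorem 2.2). For $r<2$, the slow motion along the floor is again a Nesterov flow, with damping $r/(2-r)$. The thresholds are the iterated preimages of 2 under this map. Nesting (1.2) in itself turns each of them into an escape threshold (Corollary 2.3).
3. *Iterates* (Theorem 2.4). The heavy-ball discretization with a fixed, suitably bounded step has the same thresholds.

A single floor is governed by a classical mechanism: an oscillation across a valley pushes toward lower frequency [9–11]. The difficulty is to repeat the averaging. Each new force is weaker than the preceding one, and it must not be lost in the errors of earlier steps. Sections 4 and 5 identify a class of perturbed equations that averaging maps into itself, so that one calculation serves at every depth.

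## 2 Statements

Write points of $\mathbb R^k\times\mathbb R^d$ as $(y,x)=(y_1,\dots,y_k,x)$. Let $D\subset\mathbb R^d$ be open and convex, let $c_0>0$, and put

$$M_0=\{|y|<c_0\}\times D,\qquad M_j=M_0\cap\{y_1=\dots=y_j=0\}.$$

Let $F$ be smooth on $M_0$, with bounded derivatives of every positive order, and set $\omega_0=F$. We call $F$ a *valley of depth $k$* if, successively for $j=1,\dots,k$, the function $\omega_{j-1}$ on $M_{j-1}$ satisfies

$$\nabla\omega_{j-1}=0\ \text{ on }M_j,\qquad \inf_{M_j}\partial_{y_j}^2\omega_{j-1}>0,$$

where the next function is defined by

$$\omega_j=\big(\partial_{y_j}^2\omega_{j-1}\big)^{1/2}\Big|_{M_j}.$$

Thus the *floor* $M_j$ consists of local minimizers of $\omega_{j-1}$, and $\omega_j^2$ is the curvature across it. Convexity is not assumed. If $F$ is convex, then every $\omega_j$ is convex and $M_j=\arg\min\omega_{j-1}$ (Section 3.1).

Fix $x^0\in D$, and let $X=(y,x)$ solve (1.1) with $X(0)=(y^0,x^0)$. Call $y^0$ *admissible* if

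$$0<|y^0|^{3/2}\le\min_j|y_j^0|.$$

This excludes a fraction $O(\varepsilon^{1/2})$ of the ball $|y^0|\le\varepsilon$. In the statements below, the required smallness of $y^0$ may depend on all the fixed data, including $r$. Put

$$r_0=\infty,\qquad r_j=\frac{2^j}{2^j-1}\quad(j\ge1).$$

**Theorem 2.1** (The staircase). *Let $F$ be a valley of depth $k$, let $r>r_k$, and put $\ell=\lfloor\log_2\frac r{r-1}\rfloor$, so that $r_{\ell+1}<r\le r_\ell$ and $\ell<k$. For all sufficiently small admissible $y^0$, the solution stays in $M_0$ and converges to a point $X_\infty\in M_{\ell+1}$ with*

$$X_\infty=(0,\dots,0,y^0_{\ell+2},\dots,y^0_k,x^0)+O(|y^0|^2).$$

*Moreover, for $1\le j\le\ell$,*

$$0<\limsup_{t\to\infty}\,t^{r/2^j}|y_j(t)|<\infty. \tag{2.1}$$

The limit therefore minimizes $F,\omega_1,\dots,\omega_\ell$ locally, and globally if $F$ is convex. By admissibility it is not a critical point of $\omega_{\ell+1}$ when $\ell+1<k$. The same is true when $\ell+1=k$ and $\nabla\omega_k(x^0)\ne0$.

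**Theorem 2.2** (Motion on the innermost floor). *Let $F$ be a valley of depth $k$ and let $1<r\le r_k$. Let $K\subset D$ be closed and at positive distance from $\mathbb R^d\setminus D$, with $x^0\in\operatorname{int}K$ and $\inf_{\partial K}\omega_k>\omega_k(x^0)$.*

*(a) For all sufficiently small admissible $y^0$, the solution stays in $M_0$ with $x(t)\in K$, satisfies (2.1) for $1\le j\le k$, and has*

$$\int_1^\infty|\nabla\omega_k(x(t))|^2\,\frac{dt}t<\infty.$$

*(b) If in addition $F$ is convex and $K$ is compact, then $\omega_k(x(t))\to\min_D\omega_k$.*

*(c) Suppose that $r<r_k$, and let $Z$ solve*

$$Z''+\frac{r^{(k)}}sZ'+\nabla\omega_k(Z)=0,\qquad Z(0)=x^0,\quad Z'(0)=0,\qquad r^{(k)}=\frac r{2^k-(2^k-1)r}.$$

*Given $s_0,\eta>0$, for every sufficiently small admissible $y^0$ there is $\lambda>0$ such that*

$$\big|x(t)-Z(\lambda t^{1-r/r_k})\big|\le\eta\qquad\text{whenever }\lambda t^{1-r/r_k}\le s_0.$$

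The new damping satisfies $\frac{r^{(k)}}{r^{(k)}-1}=2^{-k}\frac r{r-1}$, which explains the binary logarithm in Theorem 2.1.

With $f$ as in (1.2), define $V_k:\mathbb R^{k+1}\to\mathbb R$ by

$$V_0(x)=f(x,1),\qquad V_k(y_1,\dots,y_k,x)=f\big(3-V_{k-1}(y_2,\dots,y_k,x),\,y_1\big).$$

**Corollary 2.3** (Nested Huber valleys). *For $k\ge1$, the function $V_k$ is convex, attains its minimum $0$, and has a bounded, globally Lipschitz gradient. Fix $r>1$ and start from rest at $(y^0,2)$, with $y^0$ admissible and sufficiently small. If $r\le r_k$, then $x(t)\to+\infty$. If $r>r_k$, then $X(t)$ converges.*

For the discrete statement, consider

$$X_{-1}=X_0=(y^0,x^0),\qquad X_{n+1}=X_n+\frac n{n+r}(X_n-X_{n-1})-\nabla F(X_n). \tag{2.2}$$

Let $X(t)$ be piecewise linear, with $X(n+r)=X_n$ and $X(t)=X_0$ for $t\le r$. Other step sizes amount to rescaling $F$.

**Theorem 2.4** (Heavy-ball iterates). *If $\sup\omega_1^2<3$, then Theorems 2.1 and 2.2 hold for (2.2), with $\omega_1$ replaced by $\theta=2\arcsin(\omega_1/2)$. Corollary 2.3 holds for (2.2) as stated.*

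This replacement preserves all the floors and only multiplies $\omega_2,\dots,\omega_k$ by positive constants. The iteration in [1] is different, since it evaluates the gradient at an extrapolated point. We make no claim about it.

## 3 Nested valleys

### 3.1 Convexity is inherited

Suppose that $G=\omega_{j-1}$ is convex. Write its variables as $(y,z)$ with $y=y_j$, and put $H=\omega_j^2$. The Hessian of $G$ at $(y,z)$, evaluated on the vector $(\xi y,u)$, equals

$$y^2\big(H\xi^2+2\xi\,\partial_uH+\tfrac12\partial_u^2H\big)+O(|y|^3).$$

The bracket is therefore nonnegative for all $\xi$, so $H\partial_u^2H\ge2(\partial_uH)^2$. It follows that

$$\partial_u^2\omega_j=\frac{2H\partial_u^2H-(\partial_uH)^2}{4H^{3/2}}\ge0.$$

Points of $M_j$ are critical for $G$, hence minimize it. A minimizer off $M_j$ would make $G$ constant on a segment normal to $M_j$, contrary to $H>0$.

### 3.2 Examples

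The polynomial $\frac12\sum_{j=1}^k(y_1\cdots y_j)^2$ is a valley of depth $k$, with

$$\omega_j^2=1+\sum_{i>j}(y_{j+1}\cdots y_i)^2.$$

In the setting of Theorem 2.1, the flow sends its first $\ell+1$ variables to zero and leaves the others unchanged to first order.

*Proof of Corollary 2.3 from the theorems.* The function $f$ is convex, nonnegative and nonincreasing in its first variable, and its gradient is bounded and Lipschitz [1, §3.1]. By induction, $V_k$ is convex, nonnegative and nonincreasing in $x$, with a bounded Lipschitz gradient. Consequently $(t^rx')'\ge0$, and $x(t)$ is nondecreasing.

On $\{|y|<1\}\times(0,\infty)$ we have $0\le V_j<1$ for all $j$, so every composition evaluates $f$ in its smooth region, with uniform bounds. There

$$f(3-V,y)=\frac{y^2}{2(3-V)}+O(y^4).$$

Induction shows that $V_k$ vanishes on $M_1$ and is a valley of depth $k$, with $\omega_j=c_j(3-V_{k-j})^{-1/2}$, where $c_1=1$ and $c_j>0$. In particular $\omega_1^2<\frac12$ and $\omega_k'<0$.

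For $r>r_k$, apply Theorem 2.1. For $r\le r_k$, apply Theorem 2.2(a) with $K=[1,\infty)$. A finite limit of $x(t)$ would make the integral there diverge, so $x(t)\to\infty$. The same argument applies to (2.2), whose $x$-increments are nonnegative by induction. □

## 4 Perturbed trajectories

Put $\gamma=r-1>0$ and $\tau=\log t$, and let dots denote $d/d\tau$. With $U=tX'$ and $N=t$, equation (1.1) becomes

$$\dot X=U,\qquad \dot U=-\gamma U-N^2\nabla F(X),\qquad \dot N=N.$$

Let $G$ be one of the $\omega_j$ and let $\mu\ge0$. A *perturbed trajectory* for $G$, with *exponent* $\mu$ and *base point* $X^0$, is a locally absolutely continuous solution on an interval $[\tau_0,\tau_*)$ of

$$\dot X=U+P,\qquad \dot U=-\gamma U-N^2\nabla G(X)+Q,\qquad \dot N=(\mu+\rho)N,\qquad 0<N(\tau_0)\le1. \tag{4.1}$$

Here $P,Q,\rho$ are functions of $\tau$. With $b=(1+N)|P|+|Q|$, its *defect* and *drift* are

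$$\delta=|X(\tau_0)-X^0|+|U(\tau_0)|+\int_{\tau_0}^{\tau_*}b,\qquad \kappa=\int_{\tau_0}^{\tau_*}|\rho|.$$

We always assume that $\delta,\kappa\le1$ and that $X$ keeps a fixed distance from the boundary of the domain. In particular

$$N(\tau)\asymp N(\tau')e^{\mu(\tau-\tau')}. \tag{4.2}$$

Constants depend only on $F$, $r$, $\mu$ and this distance. Dependence on an additional large parameter $T$ is marked by a subscript.

When $G=\omega_{j-1}$ with $j\le k$, we write $X=(y,z)$, where $y$ is now the scalar $y_j$. We write $\omega=\omega_j$ and $X^0=(\pm a,z^0)$ with $a\ge0$. After subtracting a constant,

$$G(y,z)=\tfrac12\omega(z)^2y^2+g_0(z)y^3+O(y^4), \tag{4.3}$$

and this expansion may be differentiated. Thus $G_y=O(|y|)$ and $\nabla_zG=O(y^2)$.

The variable $m=U_y+\gamma y$ satisfies

$$\dot y=m-\gamma y+P_y,\qquad \dot m=-N^2G_y+O(b). \tag{4.4}$$

Variation of constants in the equations for $y$ and $U_z$ gives

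$$|y(\tau)|\le C\Big(a+\delta+\sup_{[\tau_0,\tau]}|m|\Big),\qquad |U_z(\tau)|+\int_{\tau_0}^\tau|\dot z|\le C\Big(\delta+\int_{\tau_0}^\tau N^2y^2\Big). \tag{4.5}$$

## 5 One step of renormalization

**Proposition 5.1.** *Let $G$ be as in (4.3) and let $\mu\ge\gamma$. Suppose that $\kappa$ and $1/T$ are sufficiently small, and that $a>0$ and $\delta/a$ are sufficiently small in terms of $T$. Let $\tau_1$ be the first time at which $N=T$, or $\tau_*$ if there is none.*

*(i) We have $|y|\le C_Ta$ throughout, and $|z-z^0|\le C_T(a^2+\delta)$ up to time $\tau_1$.*

*(ii) If $\tau_1<\tau_*$, there is a perturbed trajectory $(\tilde z,\tilde U,\tilde N)$ for $\omega$ on $[\tau_1,\tau_*)$, with base point $z^0$, such that $|\tilde z-z|\le Cy^2$ and $\tilde N(\tau_1)\le C_Ta$. Its exponent, defect and drift satisfy*

$$\tilde\mu=\frac{\mu-\gamma}2,\qquad \tilde\delta\le C_T(a^2+\delta),\qquad \tilde\kappa\le C(\kappa+1/T).$$

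*(iii) If $\tau_*=\infty$, then $0<\limsup_{\tau\to\infty}e^{(\mu+\gamma)\tau/2}|y|<\infty$.*

### 5.1 Before the oscillation

Since $\mu>0$, (4.2) gives $\int_{\tau_0}^\tau N^2\le CN(\tau)^2$. By (4.4), (4.5) and Gronwall's inequality, up to time $\tau_1$,

$$|y|+|m|\le Cae^{CN^2},\qquad |z-z^0|+|U_z|\le C_T(a^2+\delta). \tag{5.1}$$

We also need a lower bound. While $N\le1$, (4.4) and (5.1) give $|m|\ge\gamma a-C\delta-CaN^2$. For a small constant $c>0$, we therefore have $|m|\ge\gamma a/2$ at the first time when $N\ge c$, which may be $\tau_0$.

The interval from that time to $\tau_1$ has length at most $C_T$. On it, $|(\dot y,\dot m)|\le C_T|(y,m)|+Cb$. If $\tau_1<\tau_*$, Gronwall's inequality run backward yields

$$|y(\tau_1)|+|U_y(\tau_1)|\asymp_Ta. \tag{5.2}$$

For the rest of the proof assume $\tau_1<\tau_*$, and translate time so that $\tau_1=0$. Then $N\asymp Te^{\mu\tau}$.

### 5.2 The action

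Put $\nu=\mu+\gamma$, $(w,v)=(U_y,U_z)/N$ and $\sigma=|y|+|w|+|v|$. Up to an error $O(b/N)$ in each equation,

$$\dot y=Nw,\quad \dot w=-(\nu+\rho)w-NG_y,\quad \dot z=Nv,\quad \dot v=-(\nu+\rho)v-N\nabla_zG. \tag{5.3}$$

We calculate while $\sigma$ is small, and then check that it stays small. The errors will be bounded by

$$R=\sigma^2\big(N\sigma^2+N^{-1}+|\rho|\big)+\sigma b/N.$$

Note that $\sigma\le N\sigma^2+N^{-1}$, so $\sigma^3\le R$.

Let $W=\frac12w^2+G$ and $S=w^2-\omega^2y^2$. Then

$$w^2=W+\tfrac12S+O(\sigma^3),\qquad \omega^2y^2=W-\tfrac12S+O(\sigma^3),$$

and (5.3) gives

$$\dot W=-\nu w^2+N\langle\nabla_zG,v\rangle+O(R),\qquad \frac d{d\tau}(yw)=NS+O\big(N\sigma^3+(1+|\rho|)\sigma^2+\sigma b/N\big).$$

Since $\nabla_zG=\omega y^2\nabla\omega+O(|y|^3)$, the action $I=W/\omega$ satisfies

$$\dot I=-\nu I-\chi NS+O(R),\qquad \chi=\frac\nu{2\omega N}+\frac{\langle\nabla\omega,v\rangle}{2\omega^2}.$$

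Here $\chi=O(\sigma+N^{-1})$ and $\dot\chi=O(N\sigma^2+N^{-1}+|\rho|+b/N)$. Define a corrected action and a corrected energy by

$$A=I+\chi yw,\qquad E=\tfrac12|v|^2+W+\frac\nu{2N}yw.$$

The terms in $S$ cancel on differentiation, leaving

$$\dot A=-\nu A+O(R),\qquad \dot E=-\nu|v|^2-\nu W+O(R)\le-\nu E+CR. \tag{5.4}$$

For large $T$ and small $\sigma$, we have $A\asymp y^2+w^2$ and $E\asymp\sigma^2$.

Let $\alpha=\sigma(0)$. By (5.1) and (5.2), $\alpha\asymp_Ta$ and $|v(0)|\le\alpha/2$. Hence $A(0)\asymp E(0)\asymp\alpha^2$, with constants independent of $T$.

On any initial interval where $e^{\nu\tau}E\le2E(0)$,

$$\sigma\le C\alpha e^{-\nu\tau/2},\qquad N\sigma^2\le CT\alpha^2e^{-\gamma\tau}. \tag{5.5}$$

The hypothesis $\mu\ge\gamma$ gives $e^{\nu\tau/2}\le CN$. On that interval, therefore,

$$\int e^{\nu\tau}R\,d\tau\le C\alpha^2\Big(T\alpha^2+\frac1T+\kappa+\frac\delta\alpha\Big)\le C\alpha^2\Big(\kappa+\frac1T\Big), \tag{5.6}$$

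where the last step uses the smallness of $a$ and $\delta/a$. Now (5.4) improves the assumed bound to $e^{\nu\tau}E\le\frac32E(0)$. By continuity, (5.5) and (5.6) hold up to $\tau_*$. This proves (i). Together with (5.4), it also gives

$$A\asymp\alpha^2e^{-\nu\tau},\qquad \int_0^{\tau_*}\Big|\frac{\dot A}A+\nu\Big|\,d\tau\le C\Big(\kappa+\frac1T\Big). \tag{5.7}$$

The upper bound in (iii) follows from (5.5). If $y=o(e^{-\nu\tau/2})$, then (5.7) forces $Nw$ eventually to have one sign and to stay away from zero. Since $P_y$ is integrable, $y$ would be unbounded. This contradiction proves (iii).

### 5.3 The motion along the floor

Let $\phi=\nabla\omega/(2\omega)$. From (4.1),

$$\Big(\frac d{d\tau}+\gamma\Big)(U_z-\phi\,yU_y)=-N^2\Big(\nabla_zG+\phi\,(w^2-yG_y)+yw\,\phi'v\Big)+O(b).$$

By (4.3), the first two terms in the bracket sum to $I\nabla\omega+g(z)y^3+O(y^4)$ for a smooth vector function $g$. Substituting $I=A-\chi yw$, we obtain

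$$\Big(\frac d{d\tau}+\gamma\Big)(U_z-\phi\,yU_y)=-N^2\big(A\nabla\omega+gy^3+yw\,Bv\big)+O(N^2\sigma^4+N\sigma^2+b), \tag{5.8}$$

where $B=\phi'-\nabla\omega\nabla\omega^{\mathsf T}/(2\omega^2)$.

The cubic terms cannot be discarded, because $N^2\sigma^3$ need not be integrable. They do, however, have an approximate primitive:

$$\Psi=\tfrac12y^2Bv-\frac g{\omega^2}\Big(y^2w+\frac{2w^3}{3\omega^2}\Big).$$

Indeed, (5.3) gives

$$\dot\Psi=N(gy^3+yw\,Bv)+O\big(N\sigma^4+(1+|\rho|)\sigma^3+\sigma^2b/N\big). \tag{5.9}$$

Define

$$\tilde z=z-\tfrac12\phi\,y^2,\qquad \tilde U=U_z-\phi\,yU_y+N\Psi,\qquad \tilde N=N\sqrt A.$$

Use (5.8), (5.9) and $\nabla\omega(\tilde z)=\nabla\omega(z)+O(\sigma^2)$. The new variables satisfy (4.1) for $\omega$, with

$$\tilde P=O(N\sigma^3+b/N),\qquad \tilde Q=O\big(N^2\sigma^4+(1+|\rho|)N\sigma^2+b\big),$$

$$\tilde\mu=\mu-\frac\nu2,\qquad \tilde\rho=\rho+\frac12\Big(\frac{\dot A}A+\nu\Big).$$

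Since $\tilde N\le CN\sigma$, the quantity $(1+\tilde N)|\tilde P|$ obeys the same bound as $\tilde Q$. By (5.5), both have integral at most $C_T(a^2+\delta)$. Estimate (5.1) controls the initial part of the defect, and (5.7) controls the drift. Finally, $\tilde N(0)\le CT\alpha\le C_Ta\le1$. This proves (ii). □

## 6 The last step

### 6.1 When the descent stops

**Lemma 6.1.** *Let $G$ be as in (4.3), let $0\le\mu<\gamma$, and let $a+\delta$ be sufficiently small. Then $|y|\le C(a+\delta)$ and $\int|\dot z|\le C(a^2+\delta)$. If $\tau_*=\infty$, then $y\to0$.*

*Proof.* We use the completed-square energy of [1, 2] in the form

$$L=N^2G+\tfrac12m^2+\tfrac12|U_z|^2.$$

While $|y|$ is small, we have $G\asymp y^2$, $|\nabla G|\le C\sqrt G$ and $yG_y=(2+O(|y|))G$. Hence

$$\dot L=N^2(2\mu G-\gamma yG_y)-\gamma|U_z|^2+O\big(|\rho|L+b\sqrt L\big)\le-cN^2y^2+C|\rho|L+Cb\sqrt L.$$

Initially $\sqrt L\le C(a+\delta)$, and Gronwall's inequality preserves a bound of this form. By (4.5), $|y|\le C(a+\delta)$, so $|y|$ stays small.

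Integration now gives $\int N^2y^2\le C(a+\delta)^2$, and (4.5) bounds $\int|\dot z|$. Since $\inf N>0$, the function $y$ is square integrable. It is uniformly continuous by (4.4), so it tends to zero if $\tau_*=\infty$. □

### 6.2 When the innermost floor is reached

**Lemma 6.2.** *A perturbed trajectory for $G=\omega_k$ with $\mu\ge0$ satisfies $G(X)\le e^{2\kappa}(G(X^0)+C\delta)$. If $\tau_*=\infty$, then $\int|\nabla G(X)|^2d\tau<\infty$. If moreover $G$ is convex and $X$ is bounded, then $G(X)\to\min G$.*

*Proof.* Let $\dot U_0=-\gamma U_0+Q$ with $U_0(\tau_0)=U(\tau_0)$. Put $P_0=P+U_0$ and $v=(U-U_0)/N$. Then $\int|P_0|\le C\delta$, $v(\tau_0)=0$, and, with $\nu=\mu+\gamma$,

$$\dot X=Nv+P_0,\qquad \dot v=-(\nu+\rho)v-N\nabla G.$$

Since $G\ge0$, the energy $H=G+\frac12|v|^2$ satisfies

$$\dot H\le-\nu|v|^2+2|\rho|H+C|P_0|.$$

This proves the first assertion. If $\tau_*=\infty$, it also shows that $H$ converges, $v$ is bounded and $\int|v|^2<\infty$. Furthermore,

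$$\frac d{d\tau}\frac{\langle\nabla G,v\rangle}N\le-\tfrac12|\nabla G|^2+C'\big(|v|^2+|\rho|+|P_0|\big),$$

where $C'$ may depend on $\inf N>0$. The differentiated quantity is bounded, so $\int|\nabla G|^2<\infty$.

Along some sequence of times, both $v$ and $\nabla G(X)$ now tend to zero. If $X$ is bounded, it converges along a subsequence to a critical point. For convex $G$ this gives $\lim H=\min G$, and $G(X)\le H$ finishes the proof. □

### 6.3 Proofs of Theorems 2.1 and 2.2

For Theorem 2.1, let $K\subset D$ be a small closed ball around $x^0$. For Theorem 2.2, put $\ell=k$. Let $t_*=e^{\tau_*}\le\infty$ be the first time at which $|(y_1,\dots,y_k)|=c_0/2$ or $x\in\partial K$. Set

$$\varepsilon=|y^0|,\qquad \mu_j=\frac r{2^j}-\gamma=1-\frac r{r_j}.$$

Then $\mu_0=1$ and $\mu_j=(\mu_{j-1}-\gamma)/2$. In particular, $\mu_{j-1}\ge\gamma$ exactly when $r\le r_j$.

Choose $T$ large and then $\varepsilon$ small. Since $|X'(t)|\le Ct$, the flow from time $\tau_0=\log\varepsilon$ is a perturbed trajectory $X^{(0)}$ with exponent $1$, defect $O(\varepsilon^2)$ and no drift.

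Apply Proposition 5.1 successively for $j=1,\dots,\ell$, with $a=|y_j^0|$. We obtain perturbed trajectories $X^{(j)}$ for $\omega_j$ on $[\tau_j,\tau_*)$, based at $(y^0_{j+1},\dots,y^0_k,x^0)$, with

$$\text{exponent }\mu_j,\qquad \text{defect }O_T(\varepsilon^2),\qquad \text{drift }O(1/T).$$

Admissibility gives $\delta/a=O_T(\varepsilon^{1/2})$ at each step, so the hypotheses persist.

Let $\hat y_j$ be the first coordinate of $X^{(j-1)}$. For $j\le\ell$ we have $\hat y_j=O_T(\varepsilon)$. Before $\tau_j$, the true coordinates $(y_{j+1},\dots,y_k,x)$ are within $O_T(\varepsilon^2)$ of their initial values. After $\tau_j$,

$$(y_{j+1},\dots,y_k,x)=X^{(j)}+O(\hat y_1^2+\dots+\hat y_j^2). \tag{6.1}$$

Thus every $X^{(j)}$ stays away from the boundary of its domain. Also $\tau_j<\tau_*$. Otherwise (4.2) would make $\tau_*$ finite, while $X$ would remain within $O_T(\varepsilon)$ of $(0,x^0)$ up to $t_*$, which is impossible.

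In Theorem 2.1 we have $0\le\mu_\ell<\gamma$, so Lemma 6.1 applies to $X^{(\ell)}$. It shows that $y=O_T(\varepsilon)$ and $x=x^0+O_T(\varepsilon^2)$ up to $t_*$. In Theorem 2.2, Lemma 6.2 gives

$$\omega_k(x(t))\le\omega_k(x^0)+O(1/T)+O_T(\varepsilon^2)<\inf_{\partial K}\omega_k.$$

In both cases $t_*=\infty$.

Since $\mu_{j-1}+\gamma=r/2^{j-1}$, Proposition 5.1(iii) gives (2.1) for $\hat y_j$. By (6.1), $y_j-\hat y_j=O(t^{-4r/2^j})$, so (2.1) holds for $y_j$. The error in (6.1) therefore decays like a power of $t$. Theorem 2.1 now follows from Lemma 6.1, and Theorem 2.2(a),(b) follow from Lemma 6.2 and Section 3.1.

For (c), let $\mu=\mu_k>0$, and let $N$ belong to $X^{(k)}$. Put $s=\lambda e^{\mu\tau}$, with $\lambda$ chosen so that $\mu s=N$ at $\tau_k$. Then $N^2=(\mu s)^2(1+O(1/T))$ for $\tau\ge\tau_k$. Integrating (4.1) twice gives

$$X^{(k)}(\tau)=x^0-\int_{\tau_k}^\tau\frac{1-e^{-\gamma(\tau-\xi)}}\gamma\,N(\xi)^2\,\nabla\omega_k(X^{(k)}(\xi))\,d\xi+O_T(\varepsilon^2).$$

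Because $r^{(k)}=1+\gamma/\mu$, the function $Z(s)$ satisfies the same equation with $N$ replaced by $\mu s$, lower limit $-\infty$, and no error. Its integral up to $\tau_k$ is $O(N(\tau_k)^2)=O_T(\varepsilon^2)$.

For $\tau\ge\tau_k$ and $s\le s_0$, Gronwall's inequality and (6.1) give

$$|x-Z(s)|\le C(s_0)\big(1/T+C_T\varepsilon^2\big).$$

Before $\tau_k$, both curves are within $O_T(\varepsilon^2)$ of $x^0$. Taking $T$ large and then $\varepsilon$ small proves (c). □

## 7 The discrete iteration

Only the first step needs a new argument, since it will produce a continuous perturbed trajectory for $\theta$.

Write $X=(y,z)$ with $y=y_1$, and put $a=|y_1^0|$. Index the iterates by $t=n+r$, let superscripts $\pm$ denote evaluation at $t\pm1$, and let $\Delta$ be the forward difference. Then (2.2) reads

$$\mathcal LX:=X^+-2X+X^-+\frac rt(X-X^-)=-\nabla F(X).$$

Put $v=z-z^-$ and $\sigma=|y|+|y^-|+|v|$. We work up to the exit time of Section 6.3, while $\sigma$ is small. The few further iterates used below then still lie in $M_0$.

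### 7.1 The discrete action

Since $\omega_1^2=2-2\cos\theta$, with $\theta=\theta(z)$,

$$y^+=2y\cos\theta-y^-+q,\qquad q=-\frac rt(y-y^-)-3g_0(z)y^2+O(|y|^3).$$

Set

$$\zeta=\frac{e^{i\theta}y-y^-}{\sqrt{2\sin\theta}},\qquad I=|\zeta|^2=\frac{y^2-2yy^-\cos\theta+(y^-)^2}{2\sin\theta}.$$

Then $\zeta^+=e^{i\theta}\zeta$ and $v^+=v$, up to errors $O(\sigma^2+\sigma/t)$. Averaged over the argument of $\zeta$, both $y^2$ and $(y^-)^2$ have mean $I/\sin\theta$, and $yy^-$ has mean $I\cot\theta$.

Consider homogeneous polynomials of degree $p\in\{2,3\}$ in $(v,\zeta,\bar\zeta)$, with smooth coefficients in $z$. Call such a polynomial $S$ *oscillating* if its mean is zero. Form $\hat S$ by dividing each monomial containing $\zeta^j\bar\zeta^l$ by $e^{i(j-l)\theta}-1$. These divisors are bounded away from zero, because $\theta$ ranges in a compact subset of $(0,2\pi/3)$. The polynomial $\hat S$ is again oscillating, and

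$$\Delta\hat S=S+O(\sigma^{p+1}+\sigma^p/t). \tag{7.1}$$

With $\theta$ frozen, one step changes $I$ by $q(y\cos\theta-y^-)/\sin\theta+O(q^2)$. The mean of $(y-y^-)(y\cos\theta-y^-)/\sin\theta$ is $I$, and every cubic in $(y,y^-)$ is oscillating. Updating $\theta$ adds

$$\langle\nabla\theta,v\rangle\big(2y^2\cos\theta-yy^--I\cot\theta\big)+O(\sigma^4+\sigma^3/t),$$

whose main term is also oscillating. Thus

$$\Delta I=-\frac rt(I+S_2)+S_3+O(\sigma^4+\sigma^2/t^2),$$

with $S_p$ oscillating of degree $p$. By (7.1), $A=I+\frac rt\hat S_2-\hat S_3$ satisfies

$$\Delta A=-\frac rtA+O(\sigma^4+\sigma^2/t^2). \tag{7.2}$$

### 7.2 The motion along the floor

We have $\nabla_zF=y^2\sin\theta\,\nabla\theta+y^3\nabla g_0+O(y^4)$, and the exact identity

$$(y^+)^2-2y^2+(y^-)^2=4\sin\theta\,(I-y^2\sin\theta)+2q(2y\cos\theta-y^-)+q^2.$$

Put $\phi=\nabla\theta/(4\sin\theta)$ and $\bar z=z-\phi y^2$. The variation of $\phi$ contributes $((y^+)^2-(y^-)^2)\phi'v$ to $\mathcal L(\phi y^2)$, and the cubic part of this term is oscillating. Consequently

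$$\mathcal L\bar z=-A\nabla\theta(\bar z)+S+O(\sigma^4+\sigma^2/t)$$

for an oscillating cubic $S$. The variable $u=\bar z-\bar z^--\hat S=v+O(\sigma^2)$ therefore satisfies

$$\Delta u=-\frac rtu-A\nabla\theta(\bar z)+O(\sigma^4+\sigma^2/t),\qquad \Delta\bar z=u^++O(\sigma^3). \tag{7.3}$$

For large $t$, the energy $E=\frac12|u|^2+A\theta(\bar z)$ is comparable to $\sigma^2$. By (7.2) and (7.3),

$$\Delta E\le-\frac rtE+CE(\sigma^2+t^{-2}). \tag{7.4}$$

Take $T\in r+\mathbb N$ large, and then $a$ small. Up to time $T$, the coordinate $y$ obeys a linear recursion with bounded coefficients, which is invertible for $n\ge1$. Hence $y=O_T(a)$ and $|z-z^0|+|v|=O_T(a^2)$ up to time $T$, and $|y|+|y^-|\asymp_Ta$ at time $T$. With $\alpha=\sigma(T)$, this gives $A(T)\asymp E(T)\asymp\alpha^2$.

As long as $(t/T)^rE\le2E(T)$, we have $\sum(\sigma^2+t^{-2})\le C(T\alpha^2+1/T)\le C/T$. Induction using (7.4) therefore preserves the bound. Together with (7.2), it yields

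$$\sigma^2\le C\alpha^2(t/T)^{-r},\qquad I\asymp A\asymp\alpha^2(t/T)^{-r},\qquad \sum_{t\ge T}|\Delta\log(t^rA)|\le C/T. \tag{7.5}$$

This gives (2.1) for $j=1$ when the exit time is infinite.

If $r>2$, sum the inequality $t|v^+|\le(t-r)|v|+Cty^2$. It gives $(r-1)\sum|v|\le C\sum ty^2=O_T(a^2)$. This excludes an exit and proves Theorem 2.1 for $\ell=0$.

### 7.3 Passage to continuous time

Let $1<r\le2$. Summing $|u^+|\le(1-r/t)|u|+C\sigma^2$ gives

$$\sup_{t\ge T}|u|+\sum_{t\ge T}|u|/t=O_T(a^2). \tag{7.6}$$

Interpolate $t^rA$ linearly to define $\tilde A$. For $0\le\xi\le1$, put

$$\tilde z(t+\xi)=\bar z+\xi\Delta\bar z+\tfrac12\xi(\xi-1)\Delta u,\qquad \tilde u(t+\xi)=u+(\xi+\tfrac12)\Delta u+\tfrac12\xi^2\Delta^2u.$$

Both functions are continuous, and $\tilde u'$ is the linear interpolant of $\Delta u$.

Write $R=\sigma^4+\sigma^2/t+|u|/t^2$. Equations (7.2) and (7.3) give $\Delta A=O(R)$ and $\Delta^2u=O(\sigma^3+R)$. Also, $\nabla\theta(\tilde z)$ differs from the linear interpolant of $\nabla\theta(\bar z)$ by $O(\sigma^2+\sigma/t)$. It follows that

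$$\tilde z'=\tilde u+O(\sigma^3+R),\qquad \tilde u'=-\frac rt\tilde u-\tilde A\nabla\theta(\tilde z)+O(R).$$

In the time $\tau=\log t$, the triple $(\tilde z,\,t\tilde u,\,t\tilde A^{1/2})$ is thus a perturbed trajectory for $\theta$. Its exponent is $1-r/2=\mu_1$, its drift is $O(1/T)$, and its third component starts at $O_T(a)$. By (7.5) and (7.6), its defect is at most

$$O_T(a^2)+C\sum_{t\ge T}\big(\sigma^2+t\sigma^4+|u|/t\big)=O_T(a^2).$$

Finally, $\tilde z-z=O_T(a^2/t)$. This error is negligible in (2.1) for $j\ge2$ and in every other use of (6.1). We may take the new trajectory as $X^{(1)}$ in Section 6.3, which proves Theorem 2.4. □

## 8 Related work and novelty

For convex objectives with a minimizer, convergence of (1.1) is known for $r>3$ [3] and for $r=3$ [4]. Subcritical rates appear in [5], and their dependence on the geometry of $F$ in [6].

The closest results are those of Goyal [1] and Morteza [7, 8]. Goyal proves the threshold 2 for (1.2). Morteza obtains the thresholds $1+2/p$ for $p$-norm valleys with $1<p\le2$ in [7], using a corrected transverse energy similar to our $E$. In [8] he constructs smooth planar objectives with escaping or nonconvergent trajectories for every $0<r<3$, which settles Goyal's finite-dimensional question for flows. That construction also has a slow time scale, on which a small added potential drives a flow with the *same* damping. Here the objective is fixed, the oscillations generate the slow potentials, and the damping changes from floor to floor.

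The effective potential "action times frequency" comes from the theory of strong constraining forces of Rubin and Ungar [9], Takens [10] and Bornemann [11]. Hairer and Lubich [12] analyze the modified frequency and action of the Störmer–Verlet scheme. Drift toward flat minimizers is also known for stochastic gradient methods [13, 14] and for deterministic methods that oscillate across the floor [15, 16]. We do not claim this first-level mechanism, or the normal-form technique, as new. Our condition on $Q$ is the perturbation condition $\int t|g(t)|\,dt<\infty$ of [3], written in logarithmic time.

The contribution is the closure property in Proposition 5.1 and what follows from iterating it. This includes the renormalization $r\mapsto r/(2-r)$ to arbitrary depth, the thresholds $r_k$ for $k\ge2$, the exact count of minimized functions, and the rates (2.1). We know of no earlier statement of these results.

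## 9 Open questions

Our starting points lie near the innermost floor, and our constants depend on $r$. For convex objectives, does the count in Theorem 2.1 hold for almost every starting point whose trajectory remains in the valley? What replaces it in higher codimension, where transverse frequencies can resonate? The range $r\le1$ also needs a different argument, since the bound on $N\sigma^2$ in (5.5) is then no longer integrable.

## 10 Research process and AI disclosure

This paper was written by an AI system. Its proofs have not been machine-checked or peer reviewed, and the assessment of novelty is provisional.
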